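# Iterative Proportional Fitting Is Universal on Every Non-Decomposable Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative proportional fitting (IPF) trains a graphical model by matching one target marginal at a time. We determine the models on which it has a long-run limit whenever the targets agree on their overlaps. They are exactly the decomposable models, whether a limit means a point, a cycle of any length, a time average, or a linear drift of the parameters. On every other model, and under every periodic order of updates, IPF started from the uniform table can simulate any Lotka–Volterra system. All four kinds of limit then fail on an open set of strictly positive targets. We also deduce that cyclic coordinate descent on the exponential loss need not converge in direction on separable data.

## 1 Introduction

IPF [9] is the classical algorithm for fitting log-linear and graphical models [12][18], and its two-marginal case is Sinkhorn's algorithm. It converges when some distribution has the target marginals [7]. Targets that come from separate data sets, noisy measurements or a variational relaxation may agree on every overlap and still belong to no distribution. With two incompatible marginals, IPF converges to a limit cycle [11][1][6][5]. Asci and Piccioni proved the same for a family of $2\times2\times2$ tables with three marginals [3]. Cyclic convergence has been observed more widely and conjectured in general; see Vomlel [16]. To our knowledge, the published literature does not decide this for any non-decomposable model with arbitrary finite state spaces. Nor does it decide whether averaging the iterates, or choosing a better order of updates, guarantees a limit.

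We settle these questions for all models and all periodic orders. Either the model is decomposable and IPF converges, or IPF can follow any prescribed Lotka–Volterra system. The simulation controls growth rates, so it remains accurate while weights become exponentially small. This allows us to run the heteroclinic cycle of May and Leonard [13], whose time averages are known to diverge [10], inside IPF for all time.

## 2 Preliminaries

Let $V$ be a finite set of variables, each with a finite state space, and let $\mathcal X$ be the product of these spaces. Elements of $\mathcal X$ are **cells**, and functions on $\mathcal X$ are **tables**. For $E\subseteq V$, a **block** of $E$ is the set of cells having given values on $E$. We regard blocks of different sets as distinct, and write $p(B)=\sum_{\omega\in B}p(\omega)$.

A **schedule** is a sequence $(E_t)_{t\ge1}$ of subsets of $V$ that covers $V$ and has a period $P$. Sets may repeat within a period, and may be nested or empty. The **model** is the family of sets that occur. Its interaction graph joins two variables that lie in a common set. The model is **decomposable** if this graph is chordal and each of its cliques lies in a set of the model [12].

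The **targets** assign a mass $\mu(B)$ to each block of each set of the model. They are **locally consistent** if the targets of any two sets $E,F$ have the same marginal on $E\cap F$. Their common total mass only scales the iterates, so we do not normalize it.

> **Algorithm 1: IPF**
>
> **Data:** a schedule and strictly positive targets.
>
> Set $p_0\equiv1$ and $\phi_0=0$. For $t=1,2,\dots$ and each block $B$ of $E_t$:
>
> - $p_t(\omega)=p_{t-1}(\omega)\,\mu(B)/p_{t-1}(B)$ for $\omega\in B$;
> - $\phi_{t,B}=\phi_{t-1,B}+\log\big(\mu(B)/p_{t-1}(B)\big)$.
>
> The other coordinates of $\phi$ are unchanged.

The vector $\phi_t$ holds the **parameters** of the model. Write the update as $p_t=\Pi_tp_{t-1}$. An **$\eta$-run** is a sequence of positive tables with
$$\|\log p_0\|_\infty\le\eta,\qquad \|\log p_t-\log\Pi_tp_{t-1}\|_\infty\le\eta\quad(t\ge1).$$
Exact IPF for any targets within a factor $\exp(\pm\eta)$ of $\mu$ is an $\eta$-run for $\mu$.

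We use two classical theorems.

- **Vorob'ev [17].** On a decomposable model, locally consistent targets are the marginals of a nonnegative table.
- **Csiszár [7, Theorem 3.2].** If the targets are the marginals of a nonnegative table, then Algorithm 1 converges to such a table.

## 3 Formal Results

The log-weight of a cell is a linear function of the parameters:
$$\log p_t(\omega)=\sum_{B\ni\omega}\phi_{t,B}.\tag{1}$$
We therefore measure the accuracy of a simulation by the increments of log-weights.

**Definition 1.** A schedule is **universal** if the following holds for all $d\ge 1$, $A\in\mathbb Z^{d\times d}$, $r\in\mathbb R^d$, $R>0$, $x^0\in(0,R]^d$ and $\delta>0$.

There are state spaces, strictly positive locally consistent targets, cells $\omega_1,\dots,\omega_d$, a time $t_0\ge1$, and numbers $h\in(0,\delta]$ and $\eta>0$ with this property. In every $\eta$-run, the quantities $x_i(n)=p_{t_0+nP}(\omega_i)/h$ satisfy $\|\log x(0)-\log x^0\|_\infty\le\delta$. Moreover, whenever $x(0),\dots,x(n)\in(0,R]^d$,
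$$\big\|\log x(n+1)-\log x(n)-h\,(r-Ax(n))\big\|_\infty\le h\delta,\tag{2}$$
$$\big|\log p_{t_0+nP+j}(\omega_i)-\log (h x_i(n))\big|\le\delta\qquad(1\le i\le d,\ 0\le j<P).\tag{3}$$

Inequality (2) is a discretization of the Lotka–Volterra system $\dot x_i=x_i(r-Ax)_i$. Real matrices are covered as well, by rational approximation and a rescaling of $x$.

From here through Proposition 7, assume that the maximal sets of the model are the edges of a cycle of length at least three. Fix the data of Definition 1.

Let $t_0\le P$ be the first time by which every edge of the cycle has occurred. Cut the cycle at $E_{t_0}$ and at two other edges. Number the three resulting arcs so that $E_{t_0}$ joins arcs 1 and 2. A cut edge has **color** $c$ if it does not touch arc $c$.

Steps at cut edges are **colored**, and all other steps are **plain**. A colored step after time $t_0$ is **effective** if the preceding colored step had a different color. Let $c_1,\dots,c_Q$ be the colors of the effective steps in $(t_0,t_0+P]$. The same word occurs in every later period, and each color $c$ occurs in it $q_c\ge1$ times.

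Call $\theta\in\mathbb R^3$ **balanced** if $\sum_cq_c\theta_c=0$. For such $\theta$ put
$$\gamma_j(\theta)=\exp(\theta_{c_1}+\dots+\theta_{c_j}),\qquad \Gamma_c(\theta)=\sum_{j:\,c_j=c}\gamma_j(\theta).$$
For $c\ne c'$ and $a,a'\in\mathbb R$, there is exactly one balanced $\theta$ with $\theta_c=a$ and $\theta_{c'}=a'$. We say that the **move** $(c,a)\to(c',a')$ has **gain** $\Gamma_{c'}(\theta)/\Gamma_c(\theta)$.

Cells in a common block compete for its target mass. The next lemma will let us make this competition one-sided, whatever the schedule.

**Lemma 2.** Some closed walk of moves from $(1,0)$ has a product of gains $H>1$.

*Proof.* Reversing a move inverts its gain. So if the lemma fails, every closed walk from $(1,0)$ has product 1. The product $\psi_c(a)$ along a walk from $(1,0)$ to $(c,a)$ is then well defined. It is smooth in $a$, being a constant times the gain of $(c',0)\to(c,a)$ for any $c'\neq c$. For balanced $\theta$, the ratio $\Gamma_c(\theta)/\psi_c(\theta_c)$ does not depend on $c$.

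Since $\gamma_0=\gamma_Q=1$,
$$\sum_c(1-\exp(-\theta_c))\,\Gamma_c(\theta)=\sum_{j=1}^Q(\gamma_j-\gamma_{j-1})=0.$$
Hence the functions $f_c(a)=(1-\exp(-a))\psi_c(a)$ satisfy $\sum_cf_c(\theta_c)=0$ for all balanced $\theta$. Differentiating in the direction $(1/q_1,-1/q_2,0)$ gives $f_1'(\theta_1)/q_1=f_2'(\theta_2)/q_2$ for all $\theta_1,\theta_2$. Thus $f_1'$ is constant.

As $f_1(0)=0$ and $f_1'(0)=1$, we get $f_1(a)=a$, so $\psi_1(a)\sim a$ as $a\to\infty$. On the other hand, $\psi_1(a)=\psi_2(0)\Gamma_1(\theta)/\Gamma_2(\theta)$ at $\theta=(a,0,-q_1a/q_3)$. This is a ratio of finite positive sums of exponentials in $a$, so it is asymptotic to $C\exp(\lambda a)$ for some $C>0$ and $\lambda\in\mathbb R$. The two asymptotics contradict each other. ∎

We now build a graph with a proper vertex coloring by $1,2,3$. The color of an edge is the color missing from its ends. To **attach** a triangle to an edge is to join a new vertex to both ends. That edge is the **home** of the new triangle.

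**Definition 3.** The **network** depends on an integer $N\geq1$. Begin with disjoint triangles $T_1,\dots,T_d$, the **species**. The color-3 edge of $T_i$ is its **sensor** $s_i$, and its color-1 edge is called $b_i$.

On each $b_i$ grow a rooted tree of triangles, the **relays**. The root has home $b_i$ and depth 0. Every other relay is attached to one of the two new edges of its parent, with at most one child per edge. Each edge $e$ carries a number $\theta_e$, which is zero unless specified. Tree $i$ has three parts.

1. *Ladder.* A chain of relays follows the walk of Lemma 2 backwards $2N$ times. The move $(c,a)\to(c',a')$ gives a relay whose home has color $c'$ and whose child is attached on color $c$. Its edges carry the balanced vector of the move. Both end edges of the ladder have color 1 and $\theta_e=0$.
2. *Fan.* At the end of the ladder attach any nonempty tree of relays, independent of $N$, with at least $\sum_j|(I-A)_{ij}|$ unused edges of color 3.
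3. *Strips.* For each $j$, use $|(I-A)_{ij}|$ of these edges. On each attach a chain of 9 or 12 relays whose homes have colors $3,1,2,3,1,2,\dots$. The last relay is a **reader** of $j$, and its color-3 edge is its **port**. Choose the length so that $(-1)^{\text{depth of the reader}}$ is the sign of $(I-A)_{ij}$.

Finally, identify the port of every reader of $j$ with $s_j$, respecting colors.

Before the identification, ports and sensors are pairwise at distance at least 4. The identification therefore merges no other edges and creates no new triangles. The vector $\theta^T$ carried by the edges of each triangle $T$ is balanced.

Call an edge **free** if it is neither a home nor a sensor. A free edge lies in just one triangle. Every species and every reader has a free edge of color 1 or 2.

Let $\kappa=H^{-N}$ and write $c(e)$ for the color of $e$. We give the edges masses $m_e$ as follows.

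- A sensor has mass $q_3$.
- The home of a fan or strip relay has mass $\kappa q_{c(e)}$.
- The home of a ladder relay has the mass of its child's home times the gain of its move. Thus $m_{b_i}=H^{2N}\kappa q_1=q_1/\kappa$.

The masses of free edges will be chosen later.

Put $\sigma_T=1$ for a species, and $\sigma_T=m_e/\Gamma_{c(e)}(\theta^T)$ for a relay with home $e$. For an edge $e$ of $T$, define
$$K_{eT}=\sigma_T\,\Gamma_{c(e)}(\theta^T)/m_e .$$
Since $\Gamma_c(0)=q_c$, we have $K_{eT}=\kappa$ for a reader on its sensor and for $T_i$ on $b_i$. In every other case with $e$ not free, $K_{eT}=1$.

For a vector $w$ indexed by the network triangles, define the **growth rates**
$$g_T(w)=\sum_{e\subset T}\rho_e-\sum_{\substack{e\subset T\\ e\text{ not free}}}\ \sum_{T'\supset e}K_{eT'}w_{T'}.$$
Write $w=x$ on the species and $w=W\mathbf 1+u$ on the relays, where $W$ is a large number. Choose the constants $\rho_e$ so that, at $x=0$ and $u=0$, the relays have growth rate 0 and the species have growth rates $r$. To do so, solve for $\rho$ on the homes from the leaves to the roots, and then on the free edge of each species. Set the remaining $\rho_e$ to zero.

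**Lemma 4.** There are $N$, $W$, $\varepsilon\in(0,\delta]$, $h_0>0$ and a positive vector $w^0$ with species part $x^0$ such that the following holds for $0<h\le h_0$. Let $w(n)$ be positive vectors with $\|\log w(0)-\log w^0\|_\infty\le\varepsilon$ and
$$\|\log w(n+1)-\log w(n)-h\,g(w(n))\|_\infty\le h\varepsilon\quad\text{whenever }\|w(n)\|_\infty\le2W.\tag{4}$$
If $x(0),\dots,x(n)\in(0,R]^d$, then $\|w(n)\|_\infty\le2W$ and (2) holds.

*Proof.* Define $D$ on the relays by $(Du)_T=u_T+u_{\mathrm{parent}(T)}$, omitting the second term at roots. Let $J_{Ti}=1$ if $T$ is the root of tree $i$, and $S_{Tj}=1$ if $T$ reads $j$. All other entries of $J$ and $S$ are zero. The values of $K$ give
$$g^{\rm rel}=-D^\top(Du+\kappa Jx)-S(x+\kappa S^\top u),$$
$$g^{\rm sp}=r-(x+\kappa S^\top u)-J^\top(Du+\kappa Jx).$$
The entry $(D^{-1})_{TT'}$ is $(-1)^k$ if $T'$ is the $k$-th ancestor of $T$, with $k\ge0$, and is zero otherwise. The choice of strips therefore gives $J^\top D^{-\top}S=I-A$.

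Put
$$M=D^\top D+\kappa SS^\top\succ0,\qquad L=-M^{-1}(S+\kappa D^\top J),\qquad z=u-Lx.$$
Then
$$g^{\rm rel}=-Mz,\qquad g^{\rm sp}=r-A_Nx-(\kappa S^\top+J^\top D)z,\tag{5}$$
where $A_N=(1+\kappa)I+(\kappa S^\top+J^\top D)L$. Replacing $\kappa$ by 0 in these formulas turns $A_N$ into $I-J^\top D^{-\top}S=A$.

The matrices $D,D^{-1},J,S$ have $O(N)$ rows and columns, with entries in $\{0,\pm1\}$. Also $\|M^{-1}\|_2\le\|D^{-1}\|_2^2$ and
$$M^{-1}-(D^\top D)^{-1}=-\kappa M^{-1}SS^\top(D^\top D)^{-1}.$$
Hence $\|A_N-A\|\le H^{-N}\operatorname{poly}(N)\to0$.

Fix $N$ with $\|(A_N-A)x\|_\infty\le\delta/3$ on $(0,R]^d$. Fix $\zeta>0$ such that the last term of $g^{\rm sp}$ in (5) has sup norm at most $\delta/3$ when $\|z\|_2\le\zeta$. On the set
$$Z=\{w:\ x\in(0,R]^d,\ \|z\|_2\le\zeta\},$$
the vectors $x,u,g$ are bounded independently of $W$. For large $W$, all coordinates of $w\in Z$ therefore lie in $(0,2W]$.

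Suppose that $\varepsilon,h\le1/W$ and $w(n)\in Z$. By (4), $x(n+1)-x(n)=O(h)$ and
$$u_T(n+1)-u_T(n)=(W+u_T)\big(hg_T+O(h\varepsilon+h^2)\big)=hWg_T+O(h),$$
with constants independent of $W$. So, for some $C$ independent of $W$,
$$\|z(n+1)-(I-hWM)z(n)\|_2\le Ch.$$
Let $\lambda>0$ be the least eigenvalue of $M$. Take $W\ge C/(\lambda\zeta)$, and take $h_0\le1/W$ with $h_0W\|M\|_2\le1$. Then
$$\|z(n+1)\|_2\le(1-hW\lambda)\zeta+Ch\le\zeta.$$

Set $w^0=(x^0,W\mathbf1+Lx^0)$. Take $\varepsilon\le\min(1/W,\delta/3)$ so small that the initial condition forces $\|z(0)\|_2\le\zeta$. By induction, $w(n)\in Z$ as long as $x$ stays in $(0,R]^d$. Now (4) and (5) give (2). ∎

It remains to realize (4) by IPF, starting from the uniform table.

**Definition 5.** Enlarge the network to a graph $G$, and give its edges targets $\mu^0$, in three stages.

1. Give each network edge $e$ the target $m_e$. Attach to it one more triangle, its **reservoir**. The two new edges have target $m_e\exp(-\tilde\theta_e)$, where $\tilde\theta_e=\theta_e+h\rho_e/q_{c(e)}$. Call all vertices present so far *old*.
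2. Add a triangle $o_1o_2o_3$, where $o_c$ has color $c$, with edge targets $\Lambda$. For each old vertex $a$ of color $c$, add a triangle on $a$, $o_{c+1}$ and a new vertex, with edge targets $\Lambda\beta_a$. Colors are taken modulo 3, and the positive numbers $\beta_a$ and $\Lambda$ are chosen below. The triangles added at this stage are the **ballast**.
3. Orient each edge from its end of color $c$ to its end of color $c+1$, and view the targets as a flow. The imbalances sum to zero, occur only at old vertices, and do not depend on $\Lambda$. Cancel them by correcting the flow on the tree formed by $o_1o_2$, $o_2o_3$ and the edges $ao_{c+1}$. For large $\Lambda$, all edge targets remain positive.

Stage 2 creates no further triangles. Indeed, each old vertex is adjacent to just one $o_c$, and the old neighbors of $o_c$ all have the same color. Let $\mu^0(a)$ be the flow through a vertex $a$. For old vertices, $\mu^0(a)=\Lambda\beta_a+O(1)$ as $\Lambda\to\infty$.

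Let each variable in arc $c$ take as its values the vertices of $G$ of color $c$. The sets of the model receive the following targets.

- The cut edge of color $c$ has target $\mu^0(e)$ on each edge $e$ of that color, and zero on non-edges.
- An edge inside an arc has target $\mu^0(a)$ at $(a,a)$, and zero off the diagonal.
- Singletons and the empty set have the induced marginals.

These targets are locally consistent by conservation of flow. Add $\tau>0$ times the marginals of the uniform distribution to obtain strictly positive, locally consistent targets $\mu^\tau$.

A cell is **live** if all its blocks have positive $\mu^0$-target, and **dead** otherwise. The live cells are constant on arcs and correspond exactly to the triangles of $G$.

**Lemma 6.** Fix all parameters except $\tau$. The following hold as $\tau\to0$, uniformly over $\tau$-runs for $\mu^\tau$.

(i) The table $p_{t_0}$ tends to the table that divides the target of each color-3 edge among its triangles in proportion to $\mu^0(e_1)\mu^0(e_2)/\mu^0(a)$. Here $e_1,e_2$ are the triangle's edges of colors 1 and 2, and $a$ is its vertex of color 3.

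(ii) Uniformly in $t>t_0$, step $t$ multiplies each live cell of a block $B$ of $E_t$ by
$$(1+O(\tau))\,\frac{\mu^0(B)}{p_{t-1}(\text{live cells of }B)}.$$

*Proof.* Call the reservoirs and ballast triangles *anchors*. Every block of positive $\mu^0$-target contains an anchor. Every anchor is the only live cell in some block.

(i) Run exact IPF for $\mu^0$, setting blocks of target zero to zero. Live cells stay positive, so each of the first $t_0$ updates is continuous at this run. Hence $p_{t_0}$ tends to its table at time $t_0$.

Before time $t_0$, the visited edges form a forest. By induction, the normalized table makes the components of this forest independent, and each nontrivial component is the Markov chain with the prescribed edge marginals. Indeed, a new edge glues two independent components into such a chain. Updating a visited edge, or one of its variables, changes nothing. Updating an isolated variable changes only its own law.

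At time $t_0-1$ the forest is a spanning path. The table is then constant on arcs, with weight $\mu^0(a_1a_3)\mu^0(a_3a_2)/\mu^0(a_3)$ at the values $a_1,a_2,a_3$. Step $t_0$ gives (i).

(ii) Let $\exp(\tau)\le2$. Let $\overline m$ bound the total mass of the targets and of every $p_t$, and let $\underline m$ be the least positive $\mu^0$-target. No step multiplies a live cell by less than $\alpha=\underline m/(2\overline m)$. We claim that, for small $\tau$, anchors always weigh at least
$$\alpha'=\alpha^{2P}\min(1,\underline m/4).$$
This is clear for $t\le2P$. Suppose it holds before some time $t>2P$.

Through time $t$, cells in a block of positive $\mu^0$-target are multiplied by at most $C=2\overline m/\alpha'$ when that block is updated. An update leaves mass at most $2\tau$ in a block of $\mu^0$-target zero. Every dead cell lies in such a block for some edge of the cycle. So dead cells weigh at most $2\tau C^P$ at all times in $[t_0,t]$.

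Each anchor is the only live cell of its block at some step in $(t-P,t]$. If $2\tau C^P|\mathcal X|\le\alpha'$, it holds at least half the mass of that block, and leaves the step with weight at least $\underline m/4$. At time $t$ it weighs at least $\alpha^P\underline m/4\ge\alpha'$. This proves the claim.

From time $t_0$ on, dead cells thus have total weight $O(\tau)$, while every block of positive target has live weight at least $\alpha'$. This gives (ii). ∎

**Proposition 7.** A schedule whose maximal sets are the edges of a cycle is universal.

*Proof.* Take $N,W,\varepsilon,h_0,w^0$ from Lemma 4. For each network triangle put
$$w_T(n)=p_{t_0+nP}(T)/(h\sigma_T),$$
and let $\omega_i$ be the cell of $T_i$. We choose the remaining parameters in this order: the free masses and $\beta$ on network vertices; $h$; $\beta$ on the new vertices of reservoirs; $\Lambda$; and $\eta=\tau$. Below, $o(1)$ denotes an error that becomes arbitrarily small, uniformly over times and runs, when $\Lambda$ is large and then $\tau$ is small.

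*The initial weights.* Choose $m_*$ so large that $K_{eT}\le\varepsilon/(12W)$ whenever $e$ is free and $m_e\ge m_*$. By Lemma 6(i), at time $t_0$ the target of a color-3 network edge is divided, up to $o(1)$, in proportion to
$$\pi_T=\mu^0(e_1)\mu^0(e_2)/\beta_a.$$
We first make $\pi_T/(\sigma_Tw^0_T)$ equal for network triangles that share a color-3 edge. Such an edge is a home or a sensor. Start with all free masses equal to $m_*$ and all $\beta_a=1$.

Visit the relays from the roots downwards. If a relay has a home of color 3, its color-3 vertex was created with it and lies in no earlier relay. Adjust $\beta$ at that vertex to match the relay's ratio to its parent's.

The network triangles on a sensor are a species and its readers. Each has a free edge of color 1 or 2. Increasing that edge's mass increases its own $\pi_T$ proportionally and affects no other network triangle. Use these masses to equalize the ratios on every sensor. This does not disturb the homes, because the color-3 edge of a species or reader is a sensor.

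For small $h$, each color-3 network edge satisfies $h\sum_{T\supset e}\sigma_Tw_T^0<m_e$, where the sum is over network triangles. The new vertex of its reservoir has color 3. Choose $\beta$ there so that the network triangles receive exactly this total in the proportional division. Then
$$\log w(0)=\log w^0+o(1).$$

*One step.* We use Lemma 6. After a colored step at any time $t\ge t_0$, each ballast triangle weighs $1+o(1)$ times its nominal value $\Lambda\beta_a$ or $\Lambda$, since it is the only triangle on each of its edges. The other triangles have weights bounded independently of $\Lambda$.

At a plain step, the live cells of a block are all the triangles at one vertex, or all triangles. The ballast dominates both the weight and the target of such a block, so the step multiplies live cells by $1+o(1)$. The same follows successively for each of the at most $P$ consecutive plain steps. Consequently, a colored step that is not effective also has factors $1+o(1)$.

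Consider an effective step and a network edge $e$ of its color. The preceding colored step reset the reservoir of $e$, which therefore weighs $(1+o(1))m_e\exp(-\tilde\theta_e)$. So the network triangles on $e$ are multiplied by
$$(1+o(1))\,\frac{\exp(\tilde\theta_e)}{1+\exp(\tilde\theta_e)\sum_{T\supset e}p(T)/m_e},\tag{6}$$
where the sum is again over network triangles.

*One period.* Suppose that $\|w(n)\|_\infty\le2W$. By (6) and induction on $j$, the weight of $T$ after the $j$-th effective step of this period is
$$h\sigma_Tw_T(n)\,\gamma_j(\theta^T)\,(1+O(h)+o(1)).\tag{7}$$
The $O$-constants here do not depend on $h,\beta,\Lambda,\tau$. The logarithm of (6) at that step is therefore
$$\tilde\theta_e-h\sum_{T\supset e}\frac{\sigma_T\gamma_j(\theta^T)}{m_e}\,w_T(n)+O(h^2)+o(1).$$
Sum over the period and use that $\theta^T$ is balanced. This gives
$$\log\frac{w_T(n+1)}{w_T(n)}=h\sum_{e\subset T}\Big(\rho_e-\sum_{T'\supset e}K_{eT'}w_{T'}(n)\Big)+O(h^2)+o(1).$$
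A triangle has at most two free edges, so the first term differs from $hg_T(w(n))$ by at most $h\varepsilon/3$.

Take $h\le\min(h_0,\delta)$ small, then $\Lambda$ large, then $\tau$ small. Both hypotheses of Lemma 4 hold, and (2) follows. Species have $\sigma_T=1$ and $\theta^T=0$, so (7) and the estimate on the other steps give (3). ∎

We now leave the case of a cycle. The **link** of a variable $v$ is the schedule obtained by keeping only the steps that contain $v$ and deleting $v$ from them. One period of the schedule gives one period of the link.

**Proposition 8.** Suppose that $V\setminus\{v\}$ occurs in the schedule, and that the link of $v$ is a universal schedule on $V\setminus\{v\}$. Then the schedule is universal.

*Proof.* Take targets $\mu$ and a tolerance $\eta$ for the link, with $\delta/2$ in place of $\delta$.

These targets are the marginals of a real table $\nu$, possibly with negative entries. To see this, expand their densities relative to the uniform distribution in a product of orthonormal bases, each containing the constant function. By local consistency, a basis function has the same coefficient in every density in which it can occur. These coefficients define the density of $\nu$.

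Give $v$ the states $0$ and $1$. As new targets take the marginals of the table that equals $\nu$ on the slice $v=0$ and equals a constant $\Lambda$ on the slice $v=1$. They are locally consistent, and strictly positive for large $\Lambda$.

Consider a $(1/\Lambda)$-run. Before the first step containing $v$, every target used is constant up to a factor $1+O(1/\Lambda)$, and hence so is the table. Up to such a factor, that first step leaves the first iterate of the link on slice 0 and the constant $\Lambda$ on slice 1.

From then on, let $\Delta_t=\|\log(p_t(\cdot,1)/\Lambda)\|_\infty$. As long as $\Delta_{t-1}\le1$ and slice 0 has at most twice the total mass of $\nu$, the following hold with constants independent of $t$.

- A step containing $v$ performs the link update on slice 0, with logarithmic error at most $1/\Lambda$. In particular, it resets the mass of that slice.
- Every other factor applied to a cell has logarithm at most $\Delta_{t-1}+O(1/\Lambda)$ in absolute value. Hence $\Delta_t\le2\Delta_{t-1}+O(1/\Lambda)$.
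- The step $V\setminus\{v\}$ has blocks consisting of one cell from each slice, so it gives $\Delta_t=O(1/\Lambda)$.

Both resets occur in every period. For large $\Lambda$, induction shows that the two conditions persist and that $\Delta_t=O(2^P/\Lambda)$.

Steps without $v$ thus change slice 0 by factors $1+O(1/\Lambda)$. For large $\Lambda$, slice 0 observed after the steps containing $v$ is an $\eta$-run of the link, and it changes by a factor within $\exp(\pm\delta/2)$ between those steps. This gives (2) and (3). ∎

**Proposition 9.** A universal schedule admits strictly positive, locally consistent targets and an $\eta>0$ such that every $\eta$-run has the following properties.

(i) Some cell $\omega$ has $\limsup_t p_t(\omega)>0$ and $\liminf_t\frac1t\log p_t(\omega)<0$.

(ii) The sequence $(p_t)$ has infinitely many accumulation points.

(iii) The averages $\frac1t\sum_{s\le t}p_s$ do not converge.

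(iv) Suppose (1) holds for vectors $\phi_t$ whose coordinates decrease by at most a constant per step. Then neither $\phi_t/t$ nor $\phi_t/\|\phi_t\|$ converges.

*Proof.* Apply Definition 1 to the May–Leonard system
$$d=3,\qquad r=\mathbf1,\qquad (Ax)_i=x_i+3x_{i+1},\qquad x^0=\big(1,\tfrac1{100},\tfrac1{100}\big),\qquad R=2.$$
Indices are modulo 3, and $\delta$ is a sufficiently small absolute constant.

While $x\in(0,2]^3$, each $\log x_i$ changes by at most $8h$ per period, and any coordinate above $3/2$ decreases. So $x(n)\in(0,2]^3$ for all $n$, and (2) and (3) always hold.

Put
$$\Sigma=\sum_ix_i,\qquad \chi=\frac{x_1x_2+x_2x_3+x_3x_1}{\Sigma^2}\le\frac13,\qquad \Psi=\sum_i\log\frac{\Sigma}{x_i}.$$
By (2) and $h\le\delta$, the increments of $\log\Sigma$ and $\Psi$ are respectively
$$h\big(1-\Sigma(1+\chi)+O(\delta)\big)\qquad\text{and}\qquad h\big(\Sigma(1-3\chi)+O(\delta)\big).$$
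The first is positive when $\Sigma\le2/3$, so $\Sigma\ge1/2$ always.

Initially $\Psi>3\log20$. Whenever this holds, some $x_i/\Sigma$ is at most $1/20$, so $\chi\le\frac1{20}+\frac14=\frac3{10}$. Then $\Psi$ increases by at least $h/30$. Since $\Sigma\le6$, we obtain
$$-\sum_i\log x_i(n)\ge hn/30\qquad\text{for all }n.\tag{8}$$

No coordinate tends to zero. Suppose that $x_i\to0$. Eventually $\log x_{i-1}$ increases by at least $h/8$ whenever $x_{i-1}\le3/4$, so eventually $x_{i-1}\ge1/2$. Then $\log x_{i-2}=\log x_{i+1}$ decreases by at least $h/4$ per period, and $x_{i+1}\to0$. But now $\log x_i$ eventually increases by at least $h/2$ per period, a contradiction.

By (8), there is an $i$ with $-\log x_i(n)\ge hn/90$ infinitely often. Since $x_i\not\to0$, the cell $\omega_i$ satisfies (i).

The sequence $-\log x_i(n)$ is unbounded, returns infinitely often below a fixed level, and moves in steps of size at most 1. It therefore has an accumulation point in every sufficiently remote closed unit interval of the positive axis. This proves (ii).

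Suppose the averages in (iii) converge. By (3), $\bar x(n)=\frac1n\sum_{k<n}x(k)$ eventually stays within $O(\delta)$ of a fixed vector. Summing (2) gives
$$-\frac{\log x_i(n)}{hn}=(A\bar x(n))_i-1+O(\delta)+O\Big(\frac1{hn}\Big).$$
The left side is at least $1/90$ infinitely often, so it is eventually at least $1/180$. Then $x_i\to0$, a contradiction.

For (iv), every coordinate of $\phi_t$ is at least $-O(t)$. The tables are bounded, so (1) shows that every coordinate is also at most $O(t)$. By (1) and (8), $\|\phi_t\|$ has order exactly $t$ along $t=t_0+nP$. Along these times, the linear function $\log p_t(\omega_i)$ of $\phi_t$ is bounded on one subsequence and is at most a negative multiple of $t$ on another. So neither normalization converges. ∎

**Theorem 10.** Every schedule of a non-decomposable model is universal.

*Proof.* It suffices to find $U\subseteq V$ for which $(E_t\cap U)$ is universal, since the other variables can be given a single state.

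If the interaction graph is not chordal, let $U$ be the vertex set of a chordless cycle of length at least four. The maximal sets $E_t\cap U$ are the edges of this cycle, and Proposition 7 applies.

Otherwise, let $U$ be a minimal clique that lies in no set of the model. Then $k=|U|\ge3$, and the maximal sets $E_t\cap U$ are all the $(k-1)$-element subsets of $U$. Every such schedule is universal, by induction on $k$. The case $k=3$ is Proposition 7. For $k>3$, the link of any variable has the same form on $k-1$ variables, and Proposition 8 applies. ∎

**Theorem 11.** For any schedule the following are equivalent, where (b)–(e) are required for all finite state spaces and all strictly positive, locally consistent targets.

(a) The model is decomposable.

(b) The IPF iterates $p_t$ converge.

(c) The iterates have finitely many accumulation points.

(d) The time averages of the iterates converge.

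(e) The sequence $\phi_t/t$ converges.

If (a) fails, then for suitable state spaces (b)–(e) fail simultaneously on a nonempty relatively open set of strictly positive, locally consistent targets. On this set $\phi_t/\|\phi_t\|$ does not converge either.

*Proof.* Under (a), the theorems of Vorob'ev and Csiszár show that $p_t$ converges to a table with the target marginals. This gives (b), (c) and (d). The increments of $\phi_t$ tend to zero, which gives (e).

If (a) fails, apply Theorem 10 and Proposition 9. Exact IPF for all sufficiently nearby targets is an $\eta$-run. Its factors are bounded below, because the targets are positive and the total mass is bounded. So all four parts of Proposition 9 apply. ∎

**Theorem 12.** There is a linearly separable data set on which cyclic coordinate descent with exact line search, started at zero and applied to the exponential loss, does not converge in direction. The normalized margin of some example does not converge either.

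*Proof.* Take the schedule $\{1,2\},\{2,3\},\{1,3\}$, with $\mu$ and $\eta$ from Theorem 10 and Proposition 9. Use one coordinate for each block, grouped in the order of the schedule. Let $\Lambda$ be a large integer. The examples, with labels absorbed, are $\Lambda$ copies of
$$z_*=(\mu(B)/\Lambda)_B$$
and, for each cell $\omega$, one example
$$z_\omega=z_*-(\mathbf 1[\omega\in B])_B.$$

If the data were not strictly separable, some convex combination of the examples would vanish. Its weights on the $z_\omega$, multiplied by $\Lambda$, would form a nonnegative table with marginals $\mu$. Csiszár's theorem would then contradict Proposition 9.

Define $p$ from $\phi$ by (1). The exponential loss is
$$\sum_z\exp(-\langle z,\phi\rangle)=\exp(-\langle z_*,\phi\rangle)\,\big(\Lambda+p(\mathcal X)\big).$$
Minimizing over $\phi_B$ leaves the cells outside $B$ unchanged and rescales $B$ to the mass
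$$\mu(B)\,\frac{\Lambda+p(\mathcal X\setminus B)}{\Lambda-\mu(B)}.$$
For large $\Lambda$, induction shows that no cell exceeds $\max(1,2\max_B\mu(B))$, and that this mass is $(1+O(1/\Lambda))\mu(B)$.

The blocks of one set are disjoint. Hence the tables observed after each group of coordinates form an $\eta$-run, and coordinates decrease by at most a constant per step. Proposition 9(iv) shows that $\phi_t/\|\phi_t\|$ does not converge. Its proof gives a cell $\omega$ for which
$$\frac{\log p_t(\omega)}{\|\phi_t\|}=\frac{\langle z_*,\phi_t\rangle}{\|\phi_t\|}-\frac{\langle z_\omega,\phi_t\rangle}{\|\phi_t\|}$$
does not converge. So one of these two normalized margins does not converge. ∎

## 4 Discussion

Vorob'ev identified the models on which local consistency implies global consistency. Theorem 11 shows that the same boundary governs every one of the four kinds of limit for IPF. For pairwise Markov random fields, it separates forests from all other graphs. Symmetric sweeps and repeated visits to selected marginals are periodic schedules, so they do not move the boundary. The negative results also survive sufficiently small relative rounding errors, because they hold for every $\eta$-run.

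Several ingredients have precedents.

- The reduction to cycles and boundaries of simplices is standard for acyclic hypergraphs. Atserias and Kolaitis use it to study local and global consistency [4].
- De Loera and Onn proved a universality theorem for the *feasible sets* of three-way tables [8].
- Andrade, Frongillo and Piliouras used Lotka–Volterra systems to embed complex dynamics in learning in games [2].
- Lemma 4 is a slow–fast argument, and Proposition 9 is a version of the May–Leonard analysis [13][10] that tolerates errors.
- Snedeker [14] reads the log-weights of AdaBoost as cumulative margins, so that examples whose weights are bounded below have asymptotically equal normalized margins. Proposition 9(iv) and Theorem 12 apply this observation along a subsequence.

The step specific to IPF is Lemma 2. It shows that no periodic order makes the competition between cells symmetric. The ladder then amplifies whatever asymmetry the order has. Theorem 12 turns this into a contrast with gradient descent, which for small step sizes converges in direction on separable data [15].

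The construction has limits. Its state spaces are large and depend on the schedule, and the oscillating cells carry a small share of the total mass. It does not decide what happens for binary variables, for damped updates, or for a random or greedy order of updates.
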